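\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\GG}{\mathfrak{G}}
\newcommand{\Av}{\mathcal{O}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Tight Bound on the Generalisation Benefit\\ of Knowing an Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that is told the symmetry of its task is expected to need fewer examples than one that has to discover it. Elesedy proved that imposing the symmetry strictly lowers the test error of kernel ridge regression, an algorithm that makes no attempt to find the symmetry itself. We determine the benefit relative to the \emph{best} algorithm that is not told the group. For compact groups acting orthogonally on $\R^d$, such an algorithm comes within $\eta$ of the test error of an informed learner by using $\widetilde O(d^2/\eta)$ further examples. This holds for all groups at once, for every input distribution and at every sample size. It covers feature averaging, invariant kernels, arbitrary training with jittered data augmentation, and minimax estimators. The bound is tight, including its logarithmic factor. It rests on a theorem about the orthogonal group: at resolution $\eps$, it has only $(d/\eps)^{O(d^2)}$ closed subgroups. For non-linear actions satisfying Elesedy's assumption on the kernel, the benefit can instead be exponential in $d$.
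\end{abstract}

\section{Introduction}
The usual argument for building an invariance into a model is that the model would otherwise spend data on learning it. Elesedy~\cite{elesedy}, following~\cite{ez}, made this rigorous for kernel ridge regression (KRR). When the target is invariant and the labels are noisy, averaging the trained predictor over the group lowers its expected test error by a strictly positive amount. Other works show that the gain can be very large. An invariant kernel can save a factor of $d$ in sample size in dimension $d$~\cite{mei} or a factor of the order of the group~\cite{bietti}, and it can improve the exponent of the learning curve~\cite{tj}.

In each of these results the baseline is either a fixed kernel method or a worst case over targets with no symmetry. So they leave open a possibility raised in the introduction of~\cite{elesedy}, that a better algorithm could favour invariant predictors by itself. How many examples does it cost \emph{not to be told} the group?

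We answer this for compact groups acting by orthogonal matrices. This class contains permutations, cyclic translations of images, rotations of point clouds and their combinations, in any basis. The uninformed learner does not know the group, its representation, its dimension or whether it is finite. Even so, the cost is additive and of order $d^2$ up to a logarithm. Whatever an invariance saves beyond this amount can also be saved without knowing it. Our results concern sample size only: the uninformed learner we construct takes exponential time.

\subsection{Summary of Contributions}
Theorem~\ref{thm:entropy}, in Section~\ref{sec:structure}, is the foundation of the paper. Let $N_d(\eps)$ be the $\eps$-covering number of the set of all closed subgroups of $O(d)$ in the Hausdorff distance. Then, for an absolute constant $C$,
\[
\lfloor d^2/4\rfloor\log\frac{1}{20\eps}\;\le\;\log N_d(\eps)\;\le\;Cd^2\log\frac d\eps .
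\]
So for $\eps\le1/d$, describing an entire group takes only a constant factor more bits than describing one orthogonal matrix. Counting parameters does not give this. A subgroup may need $d$ generators, which have $d^3$ entries between them, and a small change to the generators can change the group completely. Compactness also matters: $GL_d(\R)$ has families of closed unipotent subgroups with about $d^4/64$ parameters.

Our results on generalisation are in Section~\ref{sec:generalisation}. Suppose that a learner who is told $G$ turns $n$ examples into a predictor $f_G$, and that its expected test error is $L$-Lipschitz in $G$. For the standard ways of enforcing invariance, $L$ is polynomial in the parameters of the problem. Theorem~\ref{thm:main} gives one predictor $\hat f$, trained on $n+m$ examples without knowledge of the group, whose generalisation gap satisfies
\[
\E[\Delta(\hat f,f_G)]\le\eta\quad\text{for every }G,
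\qquad\text{where}\qquad
m\le C(1+\sigma^2)\,\frac{d^2}{\eta}\log\frac{dL}{\eta}
\]
and $\sigma^2$ bounds the noise variance. Theorem~\ref{thm:minimax} gives a similar guarantee against the minimax risk of the informed problem, with no assumption on the informed learner.

Theorem~\ref{thm:lower} shows that both bounds are tight. It is a strict benefit of invariance that holds against every algorithm. Propositions~\ref{prop:perm} and~\ref{prop:nonlinear} treat permutations and non-linear actions. For unit noise, and with $L$, $n$ and $1/\eta$ polynomial in $d$, the worst-case costs are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
The unknown group acts by & Extra examples\\
\hline
permutations of the coordinates & $\Theta(d^2/\eta)$\\
orthogonal matrices & $\Theta(d^2\log d/\eta)$\\
maps satisfying the kernel assumption of~\cite{elesedy} & $\Omega(2^{d/2}/\eta)$\\
\hline
\end{tabular}
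\end{center}
Section~\ref{sec:prelim} sets out our assumptions and Section~\ref{sec:related} compares our results with earlier work.

\section{Background and Preliminaries}\label{sec:prelim}
Throughout, $d\ge2$, and $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\norm{\cdot}$ for the operator norm.

\subsection{Finite Group Basics}
We use three published facts. Their proofs rely on the classification of finite simple groups.
\begin{enumerate}
\item[(F1)] For $k\ge71$, every finite subgroup of $GL_k(\CC)$ has an abelian normal subgroup of index at most $(k+1)!$~\cite{collins}. Hence, for all $k\ge1$, there is one of index at most $(2k)^{Ck}$.
\item[(F2)] Every finite subgroup of $GL_k(\CC)$ is generated by $\lfloor3k/2\rfloor$ elements~\cite{kr}.
\item[(F3)] There are at most two finite simple groups of any given order~\cite{klst}. The Schur multiplier of a non-abelian finite simple group $S$ has order at most $|S|$ (see the tables in~\cite{atlas}).
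\end{enumerate}
Otherwise we need only textbook material on compact Lie groups~\cite{btd}, projective representations~\cite[Chapter 11]{isaacs} and group cohomology~\cite{brown}.

\subsection{Technical Setup and Assumptions}\label{sec:setup}
\paragraph{Data and Predictors}
Let $\X$ be the closed unit ball of $\R^d$. Examples are i.i.d.\ copies of $(X,Y)$, where $X$ has an arbitrary distribution $\mu$ on $\X$ and
\[
Y=f^*(X)+\xi,\qquad |f^*|\le1,\qquad\E[\xi\mid X]=0,\qquad\E[\xi^2\mid X]\le\sigma^2 .
\]
We say that the noise is \emph{standard} if $\xi\sim\mathcal N(0,1)$ independently of $X$. A learner is a measurable and possibly randomised map from examples to predictors. All predictors are clipped to $[-1,1]$. The risk and the generalisation gap are
\[
R(f)=\norm{f-f^*}_{L_2(\mu)}^2,\qquad\Delta(f,f')=R(f)-R(f').
\]
Thus $\Delta$ is the difference in squared-error test loss, as in~\cite{elesedy}. Note that $0\le R\le4$ and $|\Delta(f,f')|\le4\norm{f-f'}_\infty$.

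\paragraph{Groups}
Let $\Sub_d$ be the set of closed subgroups of $O(d)$. For a compact group $G$ with Haar probability measure $\lambda_G$, the averaging operator is $\Av_Gf(x)=\int f(gx)\,d\lambda_G(g)$. We write $\GG\subseteq\Sub_d$ for the family in which the unknown group lies. The main case is $\GG=\Sub_d$.

\subsection{Invariance from a Metric Perspective}
For non-empty compact sets of matrices $G$ and $H$, let $D(G,H)$ be their Hausdorff distance in operator norm. This is the least $\eps$ such that every element of either set is within $\eps$ of the other set. Groups that are close can be algebraically very different. For instance, a large cyclic group of plane rotations is close to $SO(2)$. However, they average functions in nearly the same way.

\begin{lemma}\label{lem:haar}
If $\phi:O(d)\to\R$ is $\ell$-Lipschitz and $G,H\in\Sub_d$, then
\[
\Big|\int\phi\,d\lambda_G-\int\phi\,d\lambda_H\Big|\le2\ell\,D(G,H).
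\]
\end{lemma}
\begin{proof}
Let $\eps=D(G,H)$. Each $h\in H$ is within $\eps$ of an element of $G$. By right invariance of $\lambda_G$, the integral $\int\phi(gh)\,d\lambda_G(g)$ is therefore within $\ell\eps$ of $\int\phi\,d\lambda_G$. The same is then true of $\iint\phi(gh)\,d\lambda_G(g)\,d\lambda_H(h)$. By left invariance of $\lambda_H$, this double integral is also within $\ell\eps$ of $\int\phi\,d\lambda_H$.
\end{proof}

\section{Structure of the Space of Groups}\label{sec:structure}
Let $N_d(\eps)$ be the least number of sets of $D$-diameter at most $\eps$ that cover $\Sub_d$.

\begin{theorem}\label{thm:entropy}
For all $d\ge2$ and $0<\eps\le1$,
\[
(20\eps)^{-\lfloor d^2/4\rfloor}\le N_d(\eps)\le(d/\eps)^{Cd^2}.
\]
\end{theorem}

For the upper bound we work in the unitary group $U(d)$. The idea is to count conjugacy classes by algebra and then to pay for the basis only twice, instead of once for each generator. We first split off the semisimple part of a group, which is described by highest weights. What remains has an abelian identity component. There are infinitely many conjugacy classes of such groups, but we show that few are left after rounding their intersection with a torus.

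Call a closed subgroup $\Gamma\le U(d)$ an \emph{envelope} if there is an orthogonal decomposition of $\CC^d$, whose summands $\Gamma$ permutes, with the following properties. Writing $T$ for the torus of unitaries that act as a scalar on each summand, we have
\[
T\le\Gamma,\qquad|\Gamma/T|\le(2d)^{C_0d},\qquad\Gamma=TF\ \text{ for a finite subgroup }F .
\]
Here $C_0$ is an absolute constant. Conjugation by $\Gamma$ permutes the coordinates of $T\cong\R^t/\ZZ^t$, where $t\le d$. Lemma~\ref{lem:envelope} shows that a list of $(2d)^{Cd^2}$ envelopes contains a conjugate of every closed subgroup with abelian identity component. It is proved in Appendix~\ref{app:structure}, along with two lemmas on tori that we use below.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $G\le U(d)$ be closed, with identity component $G^\circ$.

\emph{Step 1: splitting.} The commutator subgroup $K$ of $G^\circ$ is compact, connected and semisimple (or trivial). Let $S$ be a maximal torus of $G^\circ$, so that $G^\circ=KS$, and let $H$ be the normaliser of $S$ in $G$. All maximal tori of $G^\circ$ are conjugate in $G^\circ$, so $G=G^\circ H$. Since $S\le H$, we get
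\[
G=KH .
\]
The Weyl group of $G^\circ$ is finite, so $H^\circ=S$ is abelian.

\emph{Step 2: the semisimple factor.} Up to unitary conjugacy, $K$ is determined by the isomorphism type of its Lie algebra and the highest weights of its representation on $\CC^d$. The rank is at most $d$ and there are at most five simple types of each rank, which leaves at most $10^d$ Lie algebras. There are at most $d$ irreducible summands, and each has at most $d$ Dynkin labels. A label $a$ gives an $\mathfrak{sl}_2$-submodule of dimension $a+1$, so all labels lie in $\{0,\dots,d-1\}$. Hence $K$ belongs to one of at most $(2d)^{Cd^2}$ conjugacy classes.

\emph{Step 3: rounding the other factor.} By Lemma~\ref{lem:envelope}, after conjugation $H$ lies in one of $(2d)^{Cd^2}$ envelopes $\Gamma$. Let $T$ be the torus of $\Gamma$ and put
\[
A=H\cap T,\qquad Q=HT/T\le\Gamma/T .
\]
Identify the characters of $T$ with $\ZZ^t$ and let $b=\lceil64d^2/\eps^4\rceil$. Let $A'\supseteq A$ be the common kernel of those characters in $[-b,b]^t$ that are trivial on $A$. By Lemma~\ref{lem:torus}, $D(A,A')\le\eps$ and there are at most $(d/\eps)^{Cd^2}$ possibilities for $A'$.

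The group $H$ normalises $A$. It also preserves the box $[-b,b]^t$, because it permutes coordinates. So it normalises $A'$, and $H'=HA'$ is a closed subgroup with
\begin{equation}\label{eq:rounded}
D(H,H')\le\eps,\qquad H'\cap T=A',\qquad H'T/T=Q .
\end{equation}

\emph{Step 4: counting the rounded groups.} Since $\Gamma=TF$, each subgroup of $\Gamma/T$ is the image of a finite subgroup of $U(d)$. By (F2) it has $\lfloor3d/2\rfloor$ generators. So there are at most $|\Gamma/T|^{3d/2}\le(2d)^{Cd^2}$ possibilities for $Q$.

Fix a pair $(Q,A')$ that occurs, and let $\Gamma_Q$ be the preimage of $Q$ in $\Gamma$. Then $A'$ is normal in $\Gamma_Q$. By~\eqref{eq:rounded}, $H'/A'$ is a complement to the abelian normal subgroup $T/A'$ in $\Gamma_Q/A'$. Up to conjugacy by $T$, such complements are in bijection with the cohomology group $\mathrm H^1(Q,T/A')$~\cite[Section IV.2]{brown}. The quotient $T/A'$ is a torus of dimension at most $d$, so Lemma~\ref{lem:cohomology} gives
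\[
|\mathrm H^1(Q,T/A')|\le|Q|^d\le(2d)^{Cd^2}.
\]
Multiplying the counts for $\Gamma$, $A'$, $Q$ and the complement, we find that $H'$ belongs to one of at most $(d/\eps)^{Cd^2}$ conjugacy classes.

\emph{Step 5: the bases.} By the usual volume argument, $U(d)$ has an $\eps$-net of size at most $(3/\eps)^{2d^2}$. Replacing a conjugating matrix by the nearest point of the net moves a subgroup by at most $2\eps$. So there are lists of $(d/\eps)^{Cd^2}$ groups, independent of $G$, that contain some $K_0$ and $H_0$ with $D(K,K_0)\le2\eps$ and $D(H,H_0)\le3\eps$. Then $D(G,K_0H_0)\le5\eps$. The groups assigned to one pair $(K_0,H_0)$ form a set of diameter at most $10\eps$. Replacing $\eps$ by $\eps/10$ proves the upper bound.

For the lower bound, take $\delta=8\eps$ in Lemma~\ref{lem:packing} below. The resulting groups are more than $\eps$ apart.
\end{proof}

\subsection{A Large Family of Separated Groups}
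For an orthogonal projection $P$ on $\R^d$, let $G_P=\{g\in O(d):gP=Pg\}$. We will use these groups again in the statistical lower bound.

\begin{lemma}\label{lem:packing}
For every $\delta>0$ there is a finite set $\mathcal P_\delta$ of at least $(2/(5\delta))^{\lfloor d^2/4\rfloor}$ orthogonal projections of rank $k=\lfloor d/2\rfloor$ with the following properties. Each $P\in\mathcal P_\delta$ has diagonal entries $P_{11}\ge4/5$ and $P_{dd}\le1/5$, and distinct $P,P'\in\mathcal P_\delta$ satisfy
\[
\delta\le\norm{P-P'}\le7D(G_P,G_{P'}).
\]
\end{lemma}
\begin{proof}
Take a maximal $(5\delta/4)$-separated set of matrices $B\in\R^{(d-k)\times k}$ with $\norm B\le1/2$. It has the stated size by comparison of volumes. Let $P$ be the projection onto the graph of $B$. Its diagonal blocks are $(I+B^\top B)^{-1}\succeq\frac45I$ and $B(I+B^\top B)^{-1}B^\top\preceq\frac15I$. For a unit vector $u$, put $z=(u,Bu)$. The matrix $[-B',\,I]$ vanishes on the graph of $B'$, so
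\[
(B-B')u=[-B',\,I]\,(P-P')z .
\]
Hence $\norm{B-B'}\le\frac54\norm{P-P'}$, which gives the first inequality.

Now let $\eps=D(G_P,G_{P'})$. Then $\norm{gP'g^\top-P'}\le2\eps$ for all $g\in G_P$. Averaging over $G_P$ gives a matrix $\alpha P+\beta(I-P)$ within $2\eps$ of $P'$. Its eigenvalues $\alpha$ and $\beta$ are within $2\eps$ of $\{0,1\}$. So one of $P$, $I-P$, $0$ and $I$ is within $4\eps$ of $P'$. If it is $P$, we are done. The other three are at distance at least $3/5$ from $P'$, by the bounds on the diagonal entries. In that case $7\eps\ge1\ge\norm{P-P'}$.
\end{proof}

\section{Generalisation}\label{sec:generalisation}
We now use Theorem~\ref{thm:entropy} to compare learners that know the group with learners that do not.

\subsection{Informed Learners}
An \emph{informed learner} takes a group $G\in\GG$ and $n$ examples and returns a predictor $f_G$. An \emph{uninformed learner} takes only examples. We call an informed learner \emph{$L$-stable} on a data distribution if
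\[
\big|\E[R(f_G)]-\E[R(f_H)]\big|\le L\,D(G,H)\qquad\text{for all }G,H\in\GG .
\]
Some condition of this kind is needed, because otherwise the remote digits of $G$ could encode the target. Only $\log L$ enters our bounds.

\begin{proposition}\label{prop:stable}
The following informed learners are $L$-stable on $\GG=\Sub_d$.
\begin{enumerate}
\item[(i)] \emph{Feature averaging.} Let $f_G=\Av_Gf$, where $f$ is trained by any algorithm that does not use $G$ and its Lipschitz constant has expectation at most $\ell$. Then $L=8\ell$.
\item[(ii)] \emph{Invariant kernels.} Let $k$ be a kernel with $|k|\le M_k$ that is $\ell$-Lipschitz in each argument and has $k(gx,gy)=k(x,y)$ for all $g\in O(d)$. Let $f_G$ be KRR with ridge $\rho>0$ and kernel $\bar k_G(x,y)=\int k(x,gy)\,d\lambda_G(g)$. Then $L=8\ell n\sqrt{1+\sigma^2}\,(\rho+nM_k)/\rho^2$.
\item[(iii)] \emph{Data augmentation.} Let $f_G$ be the output of any algorithm that sees $G$ only through $s$ independent samples from $\lambda_G$, with independent $\mathcal N(0,\tau^2)$ jitter added to each matrix entry. Then $L=4s\sqrt d/\tau$.
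\end{enumerate}
\end{proposition}
\begin{proof}
Let $\eps=D(G,H)$. For (i), apply Lemma~\ref{lem:haar} to $g\mapsto f(gx)$.

For (ii), the same lemma gives $|\bar k_G-\bar k_H|\le2\ell\eps$. Before clipping, $f_G(x)=v^\top(\bar K+\rho I)^{-1}\mathbf Y$. Here $v_i=\bar k_G(x,X_i)$, the Gram matrix $\bar K$ is positive semi-definite, and $\mathbf Y$ is the vector of labels. Changing $G$ to $H$ moves $v$ by at most $2\ell\eps\sqrt n$ and the inverse by at most $2\ell\eps n/\rho^2$. Now use $|v|\le\sqrt nM_k$ and $\E|\mathbf Y|\le\sqrt{n(1+\sigma^2)}$.

For (iii), the probability that a jittered copy of $g$ lies in a given set is $\sqrt d/(2\tau)$-Lipschitz in $g$, by Pinsker's inequality. By Lemma~\ref{lem:haar}, the laws of one jittered sample from $G$ and from $H$ are within $\sqrt d\,\eps/\tau$ in total variation. There are $s$ samples and $0\le R\le4$.
\end{proof}

Part (iii) assumes nothing about the algorithm. For example, it applies to a deep network trained by stochastic gradient descent with fresh augmentations at every step.

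\subsection{Generalisation Gap to an Uninformed Learner}
Our main result says that any stable informed learner can be matched at an additive cost.

\begin{theorem}\label{thm:main}
Fix $\GG\subseteq\Sub_d$, an informed learner that uses $n$ examples, $L\ge1$ and $0<\eta\le1$. There is an uninformed learner that uses $n+m$ examples, where
\[
m\le C(1+\sigma^2)\,\frac{d^2}\eta\log\frac{dL}\eta ,
\]
with the following property. On every data distribution as in Section~\ref{sec:setup} for which the informed learner is $L$-stable, its output $\hat f$ satisfies
\[
\E[\Delta(\hat f,f_G)]\le\eta\qquad\text{for all }G\in\GG .
\]
\end{theorem}
\begin{proof}
Let $\eps=\eta/(2L)$. Choose $G_1,\dots,G_N\in\GG$, with $N\le N_d(\eps)$, such that every $G\in\GG$ is within $\eps$ of some $G_j$. Train each $f_{G_j}$ on the first $n$ examples. Combine these predictors on the remaining $m$ examples using Lemma~\ref{lem:aggregate}. Conditioning on the first stage, we get
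\[
\E[R(\hat f)]\le\min_j\E[R(f_{G_j})]+\frac{(25+4\sigma^2)\log N}{m}.
\]
By stability, the first term is at most $\E[R(f_G)]+\eta/2$ for every $G\in\GG$. By Theorem~\ref{thm:entropy}, the second is at most $\eta/2$ for an $m$ of the stated size.
\end{proof}

Neither $f^*$ nor $\mu$ is assumed to be invariant. The predictor $\hat f$ competes with whichever group is most useful, even if that group is only an approximate symmetry.

For the setting of~\cite{elesedy}, let $f$ be KRR with a Lipschitz kernel and let $f_G=\Av_Gf$. Then
\[
\E[\Delta(f,\hat f)]\ge\sup_{G\in\Sub_d}\E[\Delta(f,\Av_Gf)]-\eta ,
\]
so the benefit of feature averaging is recovered, up to $\eta$, without the group. For the regime $n=d^\kappa$ of~\cite{mei}, take bounded targets, fixed $\eta$, and $\ell$, $M_k$ and $1/\rho$ polynomial in $d$. Then $m=o(n)$ as soon as $\kappa>2$. In that range the invariant kernel can save a factor of $d$ over KRR, but it saves only a factor of $1+o(1)$ over $\hat f$.

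We can remove the assumption on the learner by assuming regularity of the target instead. Let $\F$ be a non-empty class of $L$-Lipschitz functions $\X\to[-1,1]$. Say that $\F$ is \emph{closed under averaging} if $\Av_G\F\subseteq\F$ for all $G\in\GG$. This holds whenever $\F$ is convex, closed under uniform limits and preserved by $O(d)$. Examples include rotation-invariant H\"older balls and balls in the RKHS of a smooth inner product kernel. Let $\F^G$ be the set of $G$-invariant members of $\F$. Fix any set of input distributions and define the informed minimax risk
\[
M_n(G)=\inf_{f}\ \sup_{\mu,\ f^*\in\F^G}\E[R(f)],
\]
where the infimum is over all learners that use $n$ examples.

\begin{theorem}\label{thm:minimax}
Suppose that the noise is standard and that $\F$ is closed under averaging. Let $n,L\ge1$ and $0<\eta\le1$. There is an uninformed learner that uses $n+m$ examples, where
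\[
m\le C\,\frac{d^2}\eta\log\frac{dLn}\eta ,
\]
whose output satisfies $\sup_{\mu,\,f^*\in\F^G}\E[R(\hat f)]\le M_n(G)+\eta$ for every $G\in\GG$.
\end{theorem}
\begin{proof}
Let $\eps=\eta/(48L\sqrt n)$ and take $G,H\in\GG$ with $D(G,H)\le\eps$. If $f^*\in\F^G$, then $\Av_Hf^*\in\F^H$ and $\norm{\Av_Hf^*-f^*}_\infty\le L\eps$. By Pinsker's inequality, the laws of $n$ examples under these two targets are within $\sqrt nL\eps/2$ in total variation. The expected risks of any learner on the two targets therefore differ by at most
\[
4L\eps+2\sqrt nL\eps\le\eta/8 .
\]
The same holds with $G$ and $H$ exchanged. So the worst-case risks of any learner over $\F^G$ and over $\F^H$ differ by at most $\eta/8$. In particular, $|M_n(G)-M_n(H)|\le\eta/8$.

Take an $\eps$-net $G_1,\dots,G_N$ of $\GG$ with $N\le N_d(\eps)$. For each $j$, choose a learner whose worst-case risk over $\F^{G_j}$ is at most $M_n(G_j)+\eta/4$. If $D(G,G_j)\le\eps$, then its worst-case risk over $\F^G$ is at most $M_n(G)+\eta/2$. Combine these $N$ learners as in the proof of Theorem~\ref{thm:main}.
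\end{proof}

The factor $\log n$ is harmless even when $n$ is exponential in $d$. For $x>0$ and $0<\delta\le1$ we have $x\log n\le\delta n+x\log(x/\delta)$. So the total number of examples is at most $(1+\delta)n+Cd^2\eta^{-1}\log(dL/(\eta\delta))$.

\subsection{A Strict Benefit Against Every Learner}
We now show that the extra examples are necessary. In each construction of this section the groups preserve $\mu$ and the target is exactly invariant, as in~\cite{elesedy}. We take the noise to be standard, $d$ to be larger than an absolute constant, $0<\eta\le1/36$, and
\[
a=6\sqrt\eta\le1 .
\]

\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform on the unit sphere.
\begin{enumerate}
\item[(i)] For every $L\ge d^2$ there are a family $\GG$ and an $L$-stable informed learner for which the conclusion of Theorem~\ref{thm:main} requires $m\ge c\,d^2\eta^{-1}\log(dL/\eta)$.
\item[(ii)] Let $\F$ be the class of all $2ad^{3/2}$-Lipschitz functions $\X\to[-1,1]$. There is a family $\GG$ such that $M_n(G)\le\eta$ for all $G\in\GG$ once $n\ge Cd^{3/2}/\eta$. However, every uninformed learner with at most $c\,d^2\eta^{-1}\log d$ examples has $\E[R]>2\eta$ for some $G\in\GG$ and $f^*\in\F^G$.
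\end{enumerate}
\end{theorem}
\begin{proof}
Let $\omega\ge d^{3/2}$ and $\delta=288d/\omega\le1$. Take $\GG=\{G_P:P\in\mathcal P_\delta\}$ from Lemma~\ref{lem:packing} and put
\[
f_P(x)=a\cos(\omega\,x^\top Px).
\]
This function is $G_P$-invariant and $2a\omega$-Lipschitz on $\X$. Writing $\psi(B)=\E[\cos(\omega X^\top BX)]$, we have
\[
a^{-2}\norm{f_P-f_{P'}}_{L_2(\mu)}^2=1+\tfrac12\psi(2P)+\tfrac12\psi(2P')-\psi(P+P')-\psi(P-P').
\]
Let $P\ne P'$. For each of the four matrices on the right, the largest and smallest eigenvalues differ by at least $\delta$. For $P-P'$ this holds because its trace is zero and its norm is at least $\delta$. For the others it follows from the bounds on the diagonal entries. By Lemma~\ref{lem:oscillate}, each value of $\psi$ is at most $\sqrt{8d/(\omega\delta)}=1/6$ in modulus. Hence $\norm{f_P-f_{P'}}_{L_2(\mu)}^2\ge a^2/2$.

We also have $\log|\mathcal P_\delta|\ge\lfloor d^2/4\rfloor\log(\omega/(720d))\ge cd^2\log\omega$. By Lemma~\ref{lem:fano}, an uninformed learner with at most $cd^2\eta^{-1}\log\omega$ examples has $\E[R]>2\eta$ on some $f_P$.

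For (i), take $\omega=L/(28a)$. For large $d$ we have $\omega\ge d^{3/2}$ and $\omega^3\ge dL/\eta$. Consider the informed learner with $n=0$ that returns $f_P$ when it is told $G_P$. It has zero risk on the target $f_P$. It is $L$-stable on every distribution, because
\[
4\norm{f_P-f_{P'}}_\infty\le4a\omega\norm{P-P'}\le28a\omega\,D(G_P,G_{P'}).
\]

For (ii), take $\omega=d^{3/2}$, so that $f_P\in\F$. It remains to bound $M_n(G_P)$. On the sphere, a member of $\F^{G_P}$ is a $2a\omega$-Lipschitz function of the angle $\arccos|Px|\in[0,\pi/2]$. Cut this interval into $\lceil30\omega\rceil$ equal parts. The target varies by at most $\sqrt{\eta/2}$ on each part, so Lemma~\ref{lem:histogram} gives risk at most $\eta$ from $C\omega/\eta$ examples.
\end{proof}

In Theorem~\ref{thm:lower} the uninformed learner pays for an unknown basis. The next result shows that a quadratic cost remains when the group is known to permute the coordinates.

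\begin{proposition}\label{prop:perm}
If $\GG$ consists of groups of permutation matrices, then Theorem~\ref{thm:main} holds with $m\le C(1+\sigma^2)d^2/\eta$ and no stability assumption. Conversely, there are such a family $\GG$, a distribution $\mu$, a class $\F$ on its support that is closed under averaging, and an $n\ge cd^2/\eta$ with the following property. We have $M_n(G)\le\eta$ for all $G\in\GG$, but every uninformed learner with $2n$ examples has $\E[R]>2\eta$ for some $G\in\GG$ and $f^*\in\F^G$.
\end{proposition}
\begin{proof}
Pyber~\cite{pyber} showed that the symmetric group on $d$ points has at most $2^{Cd^2}$ subgroups. The upper bound follows by applying Lemma~\ref{lem:aggregate} to all of them.

For the converse, let $k=\lfloor(d-1)/2\rfloor$ and $r=\lfloor\gamma k\rfloor$, where $\gamma$ is a small absolute constant. Draw $i\in\{1,\dots,r\}$ and $z\in\{\pm1\}^k$ uniformly and let
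\[
X=d^{-1/2}(z_1,-z_1,\dots,z_k,-z_k,\,i/r),
\]
padded with a zero if $d$ is even. Swapping the $j$th pair of coordinates flips $z_j$. For $S\in\mathbb F_2^k$ put $\chi_S(z)=\prod_{j:S_j=1}z_j$. Let $\F$ consist of the functions that, for each value of $i$, equal either $0$ or some $a\chi_S(z)$.

For each subspace $W\le\mathbb F_2^k$ of dimension at most $r$, let $G_W$ be the group of flips indexed by $W^\perp$. These groups form $\GG$. Averaging over $G_W$ fixes $\chi_S$ if $S\in W$ and sends it to $0$ otherwise. So $\F$ is closed under averaging and $|\F^{G_W}|\le(2^r+1)^r$. By Lemma~\ref{lem:aggregate}, $M_n(G_W)\le\eta$ for $n=\lceil Cr^2/\eta\rceil$.

Every sequence $(S_1,\dots,S_r)$ defines a target $a\chi_{S_i}(z)$ that is invariant under $G_W$, where $W$ is the span of the sequence. Greedy selection gives at least $2^{kr}/(2^r2^{kr/4})\ge2^{kr/2}$ sequences that pairwise differ in at least $r/4$ places. The corresponding targets are at squared distance at least $a^2/2$. By Lemma~\ref{lem:fano}, an uninformed learner needs more than $ckr/\eta$ examples. This exceeds $2n$ when $\gamma$ is small enough.
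\end{proof}

Finally, we consider the full generality of~\cite{elesedy}. There the action need not be linear. Besides preserving $\mu$, it only has to satisfy
\begin{equation}\label{eq:switch}
\int k(gx,y)\,d\lambda_G(g)=\int k(x,gy)\,d\lambda_G(g)\qquad\text{for all }x,y .
\end{equation}
Suppose that $k(x,y)=\kappa(x^\top y)$ with $\kappa$ injective. A map that preserves $k$ then preserves inner products, so it is the restriction of an orthogonal matrix. Condition~\eqref{eq:switch} is much weaker than preserving $k$, and it permits an exponential cost.

\begin{proposition}\label{prop:nonlinear}
Let $d$ be even, let $\mu$ be uniform on the cube $\{\pm d^{-1/2}\}^d$ and let $\F$ consist of all functions from the cube to $[-1,1]$. There is a family of finite groups acting on the cube, each satisfying~\eqref{eq:switch} for every inner product kernel, such that $M_n(G)\le\eta$ for each of them once $n\ge10/\eta$. However, every uninformed learner with at most $c\,2^{d/2}/\eta$ examples has $\E[R]>2\eta$ on a target that is invariant under one of these groups.
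\end{proposition}
\begin{proof}
Let $r=d/2$ and write $x=d^{-1/2}(u,v)$ with $u,v\in\{\pm1\}^r$. For any $\phi:\{\pm1\}^r\to\{\pm1\}$ define
\[
h_\phi(x)=\phi(u_1v_1,\dots,u_rv_r)\prod_{j=1}^ru_j .
\]
Expanding $\phi$ in parities writes $h_\phi$ as a combination of the monomials $\prod_{j\notin S}u_j\prod_{j\in S}v_j$. All of these have degree exactly $r$. The integral operator of an inner product kernel acts on parities of degree $j$ by a scalar $\nu_j$. So $h_\phi$ is an eigenfunction with eigenvalue $\nu_r$, and it has mean zero.

Let $G_\phi$ be the group of all bijections of the cube that preserve $h_\phi$. It has two orbits, and its averaging operator is the orthogonal projection onto the span of $1$ and $h_\phi$. Both sides of~\eqref{eq:switch} therefore equal $\nu_0+\nu_rh_\phi(x)h_\phi(y)$. Lemma~\ref{lem:histogram} with two cells gives the bound on $M_n$.

By greedy selection and Hoeffding's inequality, there are at least $\exp(2^r/4)$ functions $\phi$ that pairwise disagree on at least an eighth of their inputs. The targets $ah_\phi$ are at squared distance at least $a^2/2$, and Lemma~\ref{lem:fano} completes the proof.
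\end{proof}

\section{Related Work}\label{sec:related}
Strict generalisation benefits were proved for linear models in~\cite{ez} and for KRR in~\cite{elesedy}. From these works we take the generalisation gap, the feature averaging setup and the motivating question. The gain from an invariant kernel is quantified in~\cite{mei,bietti,tj}. In all of these works the group is known. Siegel et al.~\cite{siegel} show in several settings that unconstrained networks approximate invariant functions at the same rates as invariant architectures. They suggest that the advantage of the latter lies in sample efficiency or optimisation. Our results limit how much of it can be due to information alone.

The closest work on unknown groups is that of Christie and Aston~\cite{ca}. They put a metric on the closed subgroups of a given group and select a subgroup by minimising empirical error. In this way they attain the exponent of the informed rate for H\"older regression. Our reduction follows their idea of choosing among candidate groups. Their guarantee is for a fixed dimension and has multiplicative constants, so it does not determine the cost as a function of $d$. Ours is additive, is tight in $d$ and applies to a general learner.

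Soleymani et al.~\cite{soleymani} recover an unknown subgroup of bounded index in a known finite group. They match the informed sample complexity for finite-dimensional feature spaces, and unlike us they do so in polynomial time. Tran et al.~\cite{tran} prove an impossibility result for linear bandits with a hidden permutation symmetry. Practical methods for learning invariances include~\cite{wilk,benton}.

Li, Zhang and Arora~\cite{lza} give a task on which a convolutional network needs $O(1)$ examples and every orthogonally equivariant algorithm needs $\Omega(d^2)$. Their target is invariant under a group of the form $G_P$, and Theorem~\ref{thm:lower} builds on this example. Our oscillating targets supply the logarithmic factor. Theorems~\ref{thm:main} and~\ref{thm:minimax} show that no other orthogonal symmetry gives a larger separation.

Theorem~\ref{thm:entropy} is a continuous counterpart of Pyber's count of the subgroups of the symmetric group~\cite{pyber}. We know of no earlier bound on $N_d(\eps)$ of this order. The reduction to primitive groups and tensor factors is classical Clifford theory, as used in~\cite{aschbacher,collins}. Lemma~\ref{lem:torus} is a transference argument in the spirit of~\cite{banaszczyk}. The rule in Lemma~\ref{lem:aggregate} is a variant of Bernstein online aggregation~\cite{wintenberger}, and the functions $h_\phi$ adapt Vasil'ev's construction of non-linear perfect codes~\cite{vasilev}.

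\section{Discussion}
We have shown that prior knowledge of an orthogonal symmetry is worth at most about $d^2$ examples, and sometimes that many. For high-dimensional inputs this can be a great deal of data. However, it does not grow with the size of the group, and it grows only logarithmically with the complexity of the task. The much larger gaps known for KRR reflect the failure of that algorithm to look for symmetry.

Knowing the group can still have great computational value. The parity $\chi_S$ is invariant under the sign changes in $S^\perp$, and it can be read off from that group. A polynomial-time version of Theorem~\ref{thm:main} would therefore learn parities with noise, for which no polynomial-time algorithm is known~\cite{bkw}. It would be useful to identify the families of groups for which the $d^2$ cost can be attained efficiently.

Two further questions remain. The bounds in Theorem~\ref{thm:entropy} match when $\eps$ is polynomially small in $d$, and we do not know whether the factor $\log d$ is needed for constant $\eps$. Also, Proposition~\ref{prop:nonlinear} uses the discreteness of the cube. We do not know whether condition~\eqref{eq:switch} forces a polynomial cost on the sphere.

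\appendix
\section{Useful Results}
\begin{lemma}\label{lem:aggregate}
Given fixed predictors $f_1,\dots,f_N$ and $m\ge1$ examples as in Section~\ref{sec:setup}, one can form a predictor $\hat f$ with
\[
\E[R(\hat f)]\le\min_jR(f_j)+\frac{V\log N}m,\qquad V=25+4\sigma^2 .
\]
\end{lemma}
\begin{proof}
Start with weights $w_{1,j}=1/N$. At step $t$, let $W_t=\sum_jw_{t,j}$, $p_{t,j}=w_{t,j}/W_t$ and $q_t=\sum_jp_{t,j}f_j$. Define
\[
u_{t,j}=q_t(X_t)-f_j(X_t),\qquad
z_{t,j}=\frac{u_{t,j}}V\Big(2\big(q_t(X_t)-Y_t\big)-\frac{u_{t,j}}2\Big),
\]
and update $w_{t+1,j}=w_{t,j}\exp(z_{t,j}-z_{t,j}^2/2)$. Write $\E_t$ for expectation given the first $t-1$ examples and put $e_{t,j}=\E_t[u_{t,j}^2]$. Expanding squares, and using $\sum_jp_{t,j}u_{t,j}=0$ and $|2(q_t-f^*)-(q_t-f_j)/2|\le5$, we get
\[
V\E_t[z_{t,j}]=R(q_t)-R(f_j)+\frac{e_{t,j}}2,\qquad
V\sum_jp_{t,j}\E_t[z_{t,j}]=-\frac12\sum_jp_{t,j}e_{t,j},\qquad
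V\E_t[z_{t,j}^2]\le e_{t,j}.
\]
For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. The second and third relations then give $\E_t[W_{t+1}]\le W_t$. By Jensen's inequality and the first and third relations,
\[
0\ge\E[\log w_{m+1,j}]\ge-\log N+\frac1V\sum_{t=1}^m\big(\E[R(q_t)]-R(f_j)\big).
\]
Take $\hat f=\frac1m\sum_tq_t$ and use the convexity of $R$.
\end{proof}

\begin{lemma}\label{lem:fano}
Let the noise be standard and let $a=6\sqrt\eta\le1$. Suppose that $N\ge16$ targets are bounded by $a$ and have pairwise squared $L_2(\mu)$ distances at least $a^2/2$. Then any learner with $n\le(\log N)/(72\eta)$ examples has $\E[R]>2\eta$ on one of them.
\end{lemma}
\begin{proof}
Choose the target uniformly. Comparison with the zero target shows that its mutual information with the examples is at most $na^2/2\le\frac14\log N$. By Fano's inequality, the candidate nearest to the output is wrong with probability at least $1/2$. When it is wrong, $R\ge a^2/8$. So the average risk is at least $a^2/16>2\eta$.
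\end{proof}

\begin{lemma}\label{lem:histogram}
Let the noise be standard. Suppose that the support of $\mu$ is partitioned into $b$ known cells, on each of which $f^*$ varies by at most $s$. Then some learner has $\E[R]\le s^2+5b/n$.
\end{lemma}
\begin{proof}
Predict the mean label in each cell, and $0$ in empty cells. Clipping can only help. Replacing $f^*$ by its cell means costs at most $s^2$. A cell of mass $p$ that receives $J$ examples contributes at most a further
\[
p\,\E[2\cdot\mathbf 1_{J>0}/J]+p(1-p)^n\le4/n+1/n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:oscillate}
Let $d\ge4$ and let $X$ be uniform on the unit sphere. If the extreme eigenvalues of a symmetric matrix $B$ differ by $s>0$, then $|\E[e^{iX^\top BX}]|\le\sqrt{8d/s}$.
\end{lemma}
\begin{proof}
Write the coordinates of $X$ along the two extreme eigenvectors as $\sqrt U(\cos\theta,\sin\theta)$. The angle $\theta$ is uniform and independent of $U$ and the other coordinates. It enters $X^\top BX$ only through the term $\frac12sU\cos2\theta$. Integrating over $\theta$ gives the Bessel function $J_0(sU/2)$, and $|J_0(t)|\le t^{-1/2}$. Finally, $U\sim\mathrm{Beta}(1,d/2-1)$ has density at most $d/2$. Splitting the expectation at $U=1/d$ gives $\E[U^{-1/2}]\le2\sqrt d$.
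\end{proof}

\section{Results leading to Theorem~\ref{thm:entropy}}\label{app:structure}
Write $Z$ for the group of scalar unitaries in any dimension. Call a subgroup of $U(k)$ \emph{primitive} if it permutes no decomposition of $\CC^k$ into two or more non-zero orthogonal subspaces. A group permutes the isotypic components of any normal subgroup. So a normal subgroup of a primitive group has only one isotypic component, and an abelian normal subgroup consists of scalars. Let $\mathcal A_k$ be the set of primitive groups $P\le U(k)$ that contain $Z$ with finite index.

\begin{lemma}\label{lem:primitive}
Every $P\in\mathcal A_k$ has $|P/Z|\le(2k)^{Ck}$. There is a list of at most $(2k)^{Ck^2}$ members of $\mathcal A_k$ such that every $P\in\mathcal A_k$ is conjugate to a subgroup of one of them.
\end{lemma}
\begin{proof}
The group $P\cap SU(k)$ is finite, and together with $Z$ it generates $P$. Its abelian normal subgroups are therefore normal in $P$, so they are scalar. The bound on $|P/Z|$ now follows from (F1). The second statement is trivial for $k=1$, so let $k\ge2$.

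We first put $P$ inside a tensor product. Let $M/Z$ be a minimal non-trivial normal subgroup of $P/Z$. It is a direct power of a finite simple group. Since $M$ has one isotypic component, we can write $\CC^k=W_1\otimes W'$ with $M=M_1\otimes I$, where $M_1$ is irreducible on $W_1$. As $M$ is not scalar, $\dim W_1\ge2$.

Each $g\in P$ normalises the linear span of $M$, which is $\mathrm{End}(W_1)\otimes I$. All $*$-automorphisms of a matrix algebra are inner, so $g=g_1\otimes g'$ for unitaries $g_1$ and $g'$. Here $g_1$ lies in the normaliser $\mathrm N(M_1)$ of $M_1$ in $U(W_1)$. The possible factors $g'$ form a group $P'$ that contains $Z$ with finite index. It is primitive, because a decomposition of $W'$ permuted by $P'$ would give a decomposition of $\CC^k$ permuted by $P$.

Repeating the argument with $P'$, we obtain $\CC^k=W_1\otimes\dots\otimes W_s$ with $s\le\log_2k$, and
\[
P\le\hat P=\mathrm N(M_1)\otimes\dots\otimes\mathrm N(M_s).
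\]
Each $M_i$ is irreducible, and $M_i/Z$ is a direct power of a simple group with $|M_i/Z|\le(2k)^{Ck}$. The group $\mathrm N(M_i)$ acts by conjugation on the finite irreducible group $M_i\cap SU(W_i)$. By Schur's lemma the kernel of this action is $Z$. So $\hat P/Z$ is finite. As $\hat P$ contains $P$, it is primitive, and hence $\hat P\in\mathcal A_k$.

It remains to count the $M_i$ up to conjugacy. By (F3), there are at most $(2k)^{Ck}$ possibilities for the abstract group $E=M_i/Z=S^r$. We claim that its Schur multiplier has order at most $(2k)^{Ck}$.
\begin{itemize}
\item If $S$ is non-abelian, the multiplier of $S^r$ is the $r$th power of that of $S$. By (F3) its order is at most $|E|$.
\item If $S$ has prime order $p$, then each element of $M_i$ is a common eigenvector for conjugation by $M_i$. Different cosets of $Z$ give different characters, because the centre of $M_i$ is $Z$. Coset representatives are therefore linearly independent, and $p^r\le k^2$. The multiplier has order $p^{r(r-1)/2}\le k^{2\log_2k}$.
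\end{itemize}
Fix a Schur cover of $E$. Its order is at most $(2k)^{Ck}$, and so is the number of its irreducible representations. The group $M_i$ is generated by $Z$ and the image of one of these representations. So there are at most $(2k)^{Ck}$ conjugacy classes for each $M_i$. These classes determine $\hat P$ up to conjugacy, and $s\le\log_2k$, which gives the result.
\end{proof}

\begin{lemma}\label{lem:envelope}
For a suitable $C_0$, there is a list of at most $(2d)^{Cd^2}$ envelopes such that every closed $H\le U(d)$ with abelian identity component is conjugate to a subgroup of one of them.
\end{lemma}
\begin{proof}
Take an orthogonal decomposition of $\CC^d$ that is permuted by $H$ and has as many non-zero summands as possible. The stabiliser of a summand acts primitively on it. Otherwise we could refine that summand and carry the refinement around its $H$-orbit. The group $H^\circ$ is an abelian normal subgroup of finite index in the stabiliser, so it acts on the summand by scalars. After adjoining $Z$, the image of the stabiliser is therefore a member of $\mathcal A_k$, where $k$ is the dimension of the summand.

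Suppose that the $j$th orbit of summands has $m_j$ members of dimension $k_j$. In one member, choose an orthonormal basis in which the image of the stabiliser lies in a group $P_j$ from the list of Lemma~\ref{lem:primitive}. Carry this basis to the other members by elements of $H$. In the resulting basis,
\[
H\le\Gamma=\prod_jP_j\wr S_{m_j},
\]
where $P_j\wr S_{m_j}$ is the group of $m_j\times m_j$ block permutation matrices with non-zero blocks in $P_j$. The torus $T$ of block scalars has index at most $d!\prod_j(2k_j)^{Ck_jm_j}\le(2d)^{C_0d}$ in $\Gamma$. Also $\Gamma=TF$ for the finite group $F=\prod_j(P_j\cap SU(k_j))\wr S_{m_j}$. So $\Gamma$ is an envelope.

There are at most $(d^2+1)^d$ choices for the pairs $(k_j,m_j)$. Given these, there are at most $\prod_j(2k_j)^{Ck_j^2}\le(2d)^{Cd^2}$ choices for the $P_j$.
\end{proof}

\begin{lemma}\label{lem:torus}
Let $T\cong\R^t/\ZZ^t$ be the torus of an envelope, let $0<\eps\le1$ and let $b=\lceil64d^2/\eps^4\rceil$. For a closed subgroup $A\le T$, let $\Xi$ be the set of characters in $\ZZ^t\cap[-b,b]^t$ that are trivial on $A$, and let $A'$ be their common kernel. Then $D(A,A')\le\eps$. As $A$ varies, $A'$ takes at most $(d/\eps)^{Cd^2}$ values.
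\end{lemma}
\begin{proof}
Let $\phi(x)=\prod_{i=1}^t\cos^{2b}(\pi x_i)$. Its Fourier coefficients are non-negative and supported in $[-b,b]^t$, and
\[
\hat\phi(0)=\Big(4^{-b}\tbinom{2b}b\Big)^t\ge(2b+1)^{-d}.
\]
For $y\in A'$, every $\chi\in\Xi$ has $\chi(y)=1$. So
\[
\int_A\phi(y-x)\,d\lambda_A(x)=\sum_{\chi\in\Xi}\hat\phi(\chi)\chi(y)\ge(2b+1)^{-d}.
\]
Choose $x\in A$ with $\phi(y-x)\ge(2b+1)^{-d}$, and let $\delta\le1/2$ be the largest distance from a coordinate of $y-x$ to $\ZZ$. Then $\phi(y-x)\le\exp(-\pi^2b\delta^2)$, which gives
\[
\pi^2\delta^2\le\frac{d\log(2b+1)}b\le\frac{2d}{\sqrt b}\le\frac{\eps^2}4 .
\]
As matrices, $x$ and $y$ are within $2\pi\delta\le\eps$ of each other. Since $A\subseteq A'$, this proves $D(A,A')\le\eps$.

The group $A'$ is determined by the lattice $\Lambda$ generated by $\Xi$. Choose a maximal linearly independent set $v_1,\dots,v_r\in\Xi$. For each $i$, take a vector in $\Lambda\cap\mathrm{span}(v_1,\dots,v_i)$ with the least positive $v_i$-coefficient, and reduce its other coefficients modulo $1$. These vectors form a basis of $\Lambda$. All their coefficients lie in $[0,1]$, so they lie in $\ZZ^t\cap[-db,db]^t$. There are therefore at most $(2db+1)^{d^2}$ possibilities for $\Lambda$.
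\end{proof}

\begin{lemma}\label{lem:cohomology}
If a finite group $Q$ acts by continuous automorphisms on a torus $B$ of dimension $t$, then $|\mathrm H^1(Q,B)|\le|Q|^t$.
\end{lemma}
\begin{proof}
The group $\mathrm H^1(Q,B)$ is annihilated by $|Q|$, and its $p$-primary part embeds in the cohomology of a Sylow $p$-subgroup~\cite[Section III.10]{brown}. So we may assume that $Q$ is a $p$-group, and we argue by induction on its order. The trivial case is clear. Otherwise, let $Q'$ be a normal subgroup of index $p$ and let $B'$ be its group of fixed points in $B$. The inflation--restriction sequence gives
\[
|\mathrm H^1(Q,B)|\le|\mathrm H^1(Q/Q',B')|\;|\mathrm H^1(Q',B)| .
\]
Let $g$ generate $Q/Q'$. The first group on the right is the kernel of $1+g+\dots+g^{p-1}$ on $B'$, modulo the image of $g-1$. It is a quotient of two closed subgroups of $B$ and it is annihilated by $p$. Its Pontryagin dual is thus a subquotient of $\ZZ^t$ annihilated by $p$, which has at most $p^t$ elements. By induction, $|\mathrm H^1(Q,B)|\le p^t|Q'|^t=|Q|^t$.
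\end{proof}

\end{document}
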